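# The Optimal Statistical Privacy of Exact Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an exact distributed optimization protocol must reveal to a passive adversary beyond the minimizer. Consider $n\ge5$ agents with costs from a regular analytic convex family, of whom up to $t\le n-2$ are corrupted. Measured in total variation, the optimal leakage is always $0$, $t/n$ or $1$. It is $1$ if the network is not $(t+1)$-connected. Otherwise it is $0$ if $t<n/2$, or if the private parts of the costs are affine in a common system of coordinates. In every other case, including ridge and logistic regression, it is exactly $t/n$. Thus, without an honest majority, zero-sum masking achieves perfect privacy whenever any protocol does, and otherwise no protocol improves on trusting a random agent. For an arbitrary collection of coalitions, $t/n$ is replaced by $1-1/\chi_f$, where $\chi_f$ is a fractional chromatic number. The lower bound allows real-valued messages and infinitely many rounds.

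## I. Introduction

In distributed optimization, $n$ agents in a peer-to-peer network hold convex costs $h_1,\dots,h_n$ on a set $\mathcal X\subseteq\mathbb R^m$ and want to compute

$$x^*=\arg\min_{x\in\mathcal X}\ \sum_{i=1}^n h_i(x).\tag{1}$$

Some agents may be corrupted by a *passive* adversary. They follow the protocol, but pool what they see in order to learn about the other costs.

The Function Sharing (FS) protocol of Gade and Vaidya [2] masks the costs with random functions that sum to zero. Gupta, Gade, Chopra and Vaidya [1] proved that FS statistically hides the honest agents' affine coefficients, apart from their sum, unless the corrupted agents form a vertex cut. They also name the real goal, a *perfectly private* protocol that reveals only $x^*$. They set this goal aside as difficult and treat the non-affine terms as known. Their extension to higher-degree terms exposes the sums of those terms, which say more than $x^*$ does. Two questions remain. For which costs is perfect privacy possible? How close can one get for the others?

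Differentially private protocols [3], [4] give up accuracy. Li et al. [5] measure protocols against the ideal of revealing only the output. Yu et al. [6] prove additional unavoidable leakage for maxima and medians, against an adversary that also hears every link.

In secure computation, every function on a finite domain can be computed privately with an honest majority [7], or more generally when no two possible coalitions cover all parties [8]. Without this condition, the private functions have been characterized for Boolean and ternary outputs [9], [10] and for two parties [11]; see [12], [13] for statistical privacy. Grossman et al. [14] characterize when a finite two-party decision problem forces one input to be disclosed. These are the closest earlier results that we know. They concern discrete problems, and they do not give the optimal leakage when privacy fails.

***Summary of Contributions:*** We answer both questions.

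1. Without an honest majority, perfect privacy is possible exactly for costs of the form $\varphi(x)+S(\theta)^TT(x)$, up to constants, where $\theta$ is private and $T(x)\in\mathbb R^m$. Up to a change of coordinates, the restriction to affine terms in [1] is therefore necessary for every protocol. This is the form of an exponential family, as in the Pitman–Koopman–Darmois theorem on sufficient statistics [15].
2. For all other regular families we find the optimal leakage exactly, for every network and every collection of coalitions that leave at least two agents honest.

The protocols are assembled from known tools. The main new step is a two-party disclosure lemma (Lemma 5): if each party holds one suitable secret bit about the curvature of its cost, then exact optimization cannot leave both bits uncertain.

## II. Problem Setup

The network is a connected undirected graph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$. Agent $i$ has the cost $h_i(x)=h(x,\theta_i)$, where $h$ is public and $\theta_i\in\Theta$ is private. The set $\mathcal X$ is open and convex, and $\Theta\subset\mathbb R^d$ is the closure of a bounded connected open set. The symbols $\nabla$ and $\nabla^2$ refer to $x$. We call $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ a *profile*.

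The family $h$ is *regular* if it is real-analytic on a neighborhood of $\mathcal X\times\Theta$ and satisfies the following.

- **(A1)** $\nabla^2h\succ0$ on $\mathcal X\times\Theta$, and the minimizer $x^*(\boldsymbol\theta)$ in (1) exists for every profile.
- **(A2)** For some interior point $\theta_0$ of $\Theta$, the matrix $\partial_\theta\nabla h(x_0,\theta_0)$ has rank $m$, where $x_0$ minimizes $h(\cdot,\theta_0)$.
- **(A3)** For every $x$, the vectors $\nabla h(x,\theta)-\nabla h(x,\theta')$ span $\mathbb R^m$.

Conditions (A2) and (A3) hold automatically when the affine coefficients are among the private parameters.

**Definition 1.** The family is of *affine type* if the vector fields $\nabla h(\cdot,\theta)-\nabla h(\cdot,\theta')$ span a space of dimension $m$. Equivalently,

$$h(x,\theta)=\varphi(x)+S(\theta)^TT(x)+\gamma(\theta),\qquad S(\theta),\,T(x)\in\mathbb R^m.\tag{2}$$

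By (A3), the Jacobian of $T$ is then invertible everywhere. So the private part of each cost is affine in the local coordinates $T$.

A protocol runs in rounds, possibly infinitely many. The agents have independent random tapes. Each message travels along an edge and is a Borel function of the sender's input, tape and received messages. Messages may lie in any standard Borel space, so they may be real vectors or entire functions.

**Definition 2.** The *view* of a set $\mathcal C$ of agents consists of their inputs, tapes and messages. Its distribution is denoted by $\mathsf{View}_{\mathcal C}(\boldsymbol\theta)$. A protocol is *exact* if each agent has a Borel function of its own view that equals $x^*(\boldsymbol\theta)$ almost surely, for every profile.

In particular, every algorithm whose iterates converge almost surely to $x^*$ is exact.

Before the execution, the adversary corrupts one coalition from a given nonempty collection $\mathscr A$. Two profiles are *$\mathcal C$-equivalent* if they agree on $\mathcal C$ and have the same minimizer. Let $\mathrm{TV}\in[0,1]$ denote total variation distance.

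**Definition 3.** The *leakage* of a protocol is the supremum of

$$\mathrm{TV}\big(\mathsf{View}_{\mathcal C}(\boldsymbol\theta),\mathsf{View}_{\mathcal C}(\boldsymbol\theta')\big)$$

over $\mathcal C\in\mathscr A$ and $\mathcal C$-equivalent profiles $\boldsymbol\theta,\boldsymbol\theta'$. The *optimal leakage* $\Lambda$ is the infimum of the leakage over exact protocols.

Leakage zero is the perfect privacy described in [1].

Call a subcollection $\mathscr I\subseteq\mathscr A$ *compatible* if no two of its members have union $\mathcal V$. Define $\chi_f$ by

$$\frac1{\chi_f}=\max\ \min_{\mathcal C\in\mathscr A}\ \Pr(\mathcal C\in\mathscr I),\tag{3}$$

where the maximum is over distributions of a random compatible $\mathscr I$. This is the fractional chromatic number of the graph on $\mathscr A$ that joins two coalitions when they cover $\mathcal V$.

## III. Proposed Protocol and Privacy Guarantee

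The basic step is zero-sum masking with uniform masks, as in [16]. Let agent $i$ hold an element $a_i$ of a compact metrizable abelian group. It sends an independent uniform element $r_{ij}$ to each neighbor $j$, and then floods the value

$$\tilde a_i=a_i+\sum_j(r_{ij}-r_{ji}).$$

Every agent obtains $\sum_i\tilde a_i=\sum_ia_i$. We call this a *masked sum*.

A masked sum also provides a channel between any two agents. The sender inputs its message, the receiver inputs a fresh uniform pad, and all others input zero.

---

**Algorithm 1**

*If the family is of affine type:*

1. Run a masked sum in $(\mathbb R/\mathbb Z)^{2m}$ on the inputs $\iota(S(\theta_i))$, where $\iota(s)=(s,\sqrt2\,s)\bmod1$.
2. Since $\iota$ is an injective homomorphism, each agent recovers $\sigma=\sum_iS(\theta_i)$. It outputs the minimizer of $n\varphi+\sigma^TT$.

*Otherwise:*

1. Agent 1 draws a compatible $\mathscr I$ from a distribution attaining (3), and floods it.
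2. For $k=1,2,\dots$, the agents compute a randomly rounded approximation $Y_k$ of $x^*$, specified in Section IV-A. They use the Hirt–Maurer protocol [8] for $\mathscr I$ over the channels above.
3. Each agent outputs $\lim_kY_k$.

---

### A. Privacy Guarantee

**Theorem 1.** *Let $h$ be regular, let $n\ge5$, and let every coalition in $\mathscr A$ have at most $n-2$ members.*

*(a) If some $\mathcal C\in\mathscr A$ is a vertex cut of $\mathcal G$, then $\Lambda=1$.*

*(b) If no $\mathcal C\in\mathscr A$ is a vertex cut and $h$ is of affine type, then Algorithm 1 has leakage $0$.*

*(c) If no $\mathcal C\in\mathscr A$ is a vertex cut and $h$ is not of affine type, then*

$$\Lambda=1-\frac1{\chi_f},$$

*and Algorithm 1 comes arbitrarily close to this value. Moreover, every exact protocol admits a coalition $\mathcal C\in\mathscr A$, $\mathcal C$-equivalent profiles $\boldsymbol\theta,\boldsymbol\theta'$, and a set $N$ of views such that*

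$$\mathsf{View}_{\mathcal C}(\boldsymbol\theta)(N)\ge1-\frac1{\chi_f},\qquad\mathsf{View}_{\mathcal C}(\boldsymbol\theta')(N)=0.\tag{4}$$

By (4), the adversary can rule out with certainty a profile that is consistent with its own inputs and with $x^*$. When $\chi_f>1$, the KL-divergence between these two views is infinite. So the KL guarantee of [1] cannot be extended to all profiles with the same minimizer, for any finite $\epsilon$.

**Corollary 1.** *Let $h$ be regular and $n\ge5$. Let $\mathscr A$ consist of all sets of at most $t\le n-2$ agents, and let $\mathcal G$ be $(t+1)$-connected. Then $\Lambda=0$ if $t<n/2$ or $h$ is of affine type. Otherwise $\Lambda=t/n$.*

The value $t/n$ is attained by the folklore *random leader* protocol. All agents send their costs over the channels above to one uniformly chosen agent, who announces $x^*$.

Allowing a small error does not restore privacy.

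**Corollary 2.** *If $\Lambda>0$, there is $\delta>0$ with the following property. Every protocol whose outputs are, for all profiles, within $\delta$ of $x^*$ with probability at least $1-\delta$ has leakage at least $\delta$.*

### B. Privacy of Arbitrary Non-Affine Terms

In the setting of [1], the affine coefficients are unrestricted. There we need neither analyticity nor a parametrization.

**Theorem 2.** *Let the costs range over any class $\mathcal F$ of strongly convex $C^2$ functions on $\mathbb R^m$ that is closed under adding linear functions. Let $\mathscr A$ consist of all sets of at most $t$ agents, where $n/2\le t\le n-1$, and suppose that none of these sets is a vertex cut. If every two members of $\mathcal F$ differ by an affine function, then $\Lambda=0$. Otherwise $\Lambda=t/n$.*

A single private bit about the non-affine term thus forces the same leakage as a completely unknown cost.

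## IV. Proofs of Theorems 1 and 2

We first analyze the protocol. We then prove the two-party disclosure lemma, and show that it applies to every regular family that is not of affine type.

### A. Analysis of the Protocol

**Lemma 1.** *If $\mathcal C$ is not a vertex cut, the distribution of its view of a masked sum depends only on $(a_i)_{i\in\mathcal C}$ and $\sum_ia_i$.*

*Proof.* Condition on the variables $r_{ij}$ of edges that meet $\mathcal C$. The remaining variables contribute to the honest agents' masks through a continuous homomorphism. The honest subgraph is connected, so this homomorphism maps onto the group of zero-sum vectors. Its value is therefore uniform on that group. Hence the honest values $\tilde a_i$ are uniform subject to their sum, which is determined by the stated data. ∎

Consequently, the channel of Section III reveals nothing to a coalition that contains neither endpoint. It reveals only the message to a coalition that contains an endpoint.

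*Proof of Theorem 1(b).* The function $n\varphi+\sigma^TT$ differs from $\sum_ih_i$ by a constant, so the protocol is exact. The equation

$$n\nabla\varphi(x^*)+DT(x^*)^T\sigma=0$$

determines $\sigma$ from $x^*$, because $DT(x^*)$ is invertible. Equivalent profiles thus have the same $\sigma$, and Lemma 1 applies. ∎

*Proof of the upper bound in Theorem 1(c).* We use the following theorem of Hirt and Maurer [8]. Suppose that all pairs of agents have private channels and that $\mathscr I$ is compatible. Then any function on a finite domain can be evaluated, with its value delivered to all agents, so that the distribution of the view of each $\mathcal C\in\mathscr I$ depends only on the inputs of $\mathcal C$ and on that value.

We hide the discretization error by random rounding, following the idea of [17]. Fix $\eta>0$. The map $x^*$ is uniformly continuous on $\Theta^n$. In stage $k$, each agent rounds $\theta_i$ to a finite net of $\Theta$, so fine that the minimizer $\tilde x$ of the rounded profile satisfies $\|\tilde x-x^*\|_\infty\le\xi_k$.

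Each agent also inputs a uniform element of $(\mathbb Z/B_k\mathbb Z)^m$. Let $w\in[0,1)^m$ be the sum of these elements divided by $B_k$. The agents evaluate

$$Y_k=\lfloor k\tilde x+w\rfloor/k.$$

Choose $\xi_k$ and $B_k$ so that $m(2k\xi_k+1/B_k)\le\eta2^{-k}$. Then $Y_k\to x^*$.

Couple two $\mathcal C$-equivalent profiles by using the same random inputs. The inputs of $\mathcal C$ coincide, and the two values of $Y_k$ differ with probability at most $\eta2^{-k}$. So, given any $\mathscr I$ that contains $\mathcal C$, the views are within $\eta$ of each other. The leakage is at most

$$\max_{\mathcal C}\Pr(\mathcal C\notin\mathscr I)+\eta=1-1/\chi_f+\eta.\qquad∎$$

### B. Disclosure Between Two Parties

As in [9], splitting the agents into two sets gives a protocol between two parties, Alice and Bob. Its *transcript* $\tau$ lists the messages that cross the split. Let $\tau_k$ denote the first $k$ messages. A party's *state* is its input together with its tape. The next lemma is the standard rectangle property.

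**Lemma 2.** *Suppose the two states are independent. Then they are independent given $\tau_k$, and also given $\tau$. A message from one party does not change the conditional distribution of the other party's state. Any quantity that each party can compute from its own state and $\tau$ is almost surely a function of $\tau$.*

*Proof.* Each message is a function of one state and the earlier messages, so the statements for finite $k$ follow by induction. Martingale convergence gives independence given $\tau$. Finally, two conditionally independent variables that are almost surely equal are conditionally constant. ∎

Now let Alice hold a bit $a$ and a vector $u$, with cost $f_a(x,u)$. Let Bob hold a bit $b$ and a vector $v$, with cost $g_b(x,v)$. Here $u,v$ range over a neighborhood of $0\in\mathbb R^m$. All four costs have positive definite Hessians in $x$, and their gradients are jointly $C^1$. We make two hypotheses.

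**(H1)** *At a point $(x_0,0)$ we have $\nabla f_0=\nabla f_1=-\nabla g_0=-\nabla g_1=:y_0$, and the matrices $F_a=\partial_u\nabla f_a$ and $G_b=\partial_v\nabla g_b$ are invertible.*

For $z=(x,y)$ near $z_0=(x_0,y_0)$, define $U_a(z)$ and $V_b(z)$ by

$$\nabla f_a(x,U_a(z))=y,\qquad\nabla g_b(x,V_b(z))=-y.$$

For every $(a,b)$, these inputs have minimizer $x$. The map $z\mapsto(U_a(z),V_b(z))$ is a local $C^1$ diffeomorphism. Its inverse sends the inputs to the minimizer and Alice's gradient there. Evaluating Hessians at $x$ and at these inputs, put

$$\Delta_f=\nabla^2f_1-\nabla^2f_0,\qquad\Delta_g=\nabla^2g_1-\nabla^2g_0,\qquad H_{ab}=\nabla^2f_a+\nabla^2g_b.$$

**(H2)** *For some $r\ge1$, the matrices $\Delta_f$ and $\Delta_g$ have rank at most $r$ near $z_0$, and $\Delta_fH_{00}^{-1}\Delta_g$ has rank $r$ at $z_0$.*

Both matrices then have rank exactly $r$ near $z_0$. The hypotheses are symmetric in the two parties.

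Define maps $\Phi,\Psi,\Gamma$ near the origin by

$$\Phi(U_0,V_0)=U_1,\qquad\Psi(U_0,V_0)=V_1,\qquad\Gamma(U_1,V_0)=U_0.$$

Thus $\Phi$ tells Alice how to flip her bit without changing $z$, and $\Psi$ does the same for Bob. The map $\Gamma(\cdot,v)$ is the inverse of $\Phi(\cdot,v)$.

An *A-set* is a level set of one of the maps $\Psi(\cdot,v)$. A *B-set* is a level set of one of the maps $\Phi(u,\cdot)$. In both cases the arguments lie in the ball of the next lemma.

**Lemma 3.** *Let $J=\partial_u\Psi(0,0)$. There are $c>0$ and a ball around the origin such that, for arguments in this ball,*

$$\|\partial_u\Psi-J\|\le c/2,\qquad\|Je\|\ge2c\|e\|\quad\text{for all }e=\Gamma(\bar u,v')-\Gamma(\bar u,v).\tag{5}$$

*Every A-set is Lebesgue-null. For each sufficiently small $\bar u$ and each A-set $A$, the sufficiently small $v$ with $\Gamma(\bar u,v)\in A$ lie in a single B-set. The same statements hold with the parties exchanged.*

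*Proof.* Differentiating the defining equations gives

$$\partial_u\Psi=G_1^{-1}\Delta_gH_{00}^{-1}F_0,\qquad\partial_v\Gamma=-F_0^{-1}\Delta_fH_{10}^{-1}G_0.$$

By (H2), both have constant rank $r$, and their product has rank $r$ at the origin. So $J$ is injective on $E=\operatorname{range}\partial_v\Gamma(0,0)$.

The map $(\bar u,v)\mapsto(\bar u,\Gamma(\bar u,v))$ has constant rank $m+r$. By the rank theorem, it maps a neighborhood of the origin onto a $C^1$ submanifold. The vector $(0,e)$ is a secant of this submanifold. As the arguments tend to zero, every limit of $(0,e/\|e\|)$ is tangent at the origin, so every limit of $e/\|e\|$ lies in $E$. This proves the second inequality in (5). The first follows by shrinking the ball.

A-sets are null because $\partial_u\Psi\ne0$. By (5), two distinct points $\Gamma(\bar u,v)$ and $\Gamma(\bar u,v')$ cannot lie in the same A-set. Hence $\Gamma(\bar u,\cdot)$ takes at most one value $u$ in $A$, and it does so only where $\Phi(u,v)=\bar u$. ∎

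The next lemma says that, for independent and diffuse inputs, the distribution of $z$ must depend on the bits.

**Lemma 4.** *There is $\eta>0$ such that the following holds for all small $\rho$. Let $\alpha_0,\alpha_1,\beta_0,\beta_1$ be probability measures on the ball of radius $\rho$. Let $\nu^{ab}$ be the distribution of $z$ when the bits are $(a,b)$ and $(u,v)\sim\alpha_a\otimes\beta_b$. Then these conditions cannot all hold:*

$$\mathrm{TV}(\nu^{00},\nu^{10})\le\eta,\qquad\mathrm{TV}(\nu^{00},\nu^{01})\le\eta,\qquad\alpha_0(A)\le2\eta\ \text{ for every A-set }A.$$

*Proof.* Suppose they hold. Draw $u,u'\sim\alpha_0$ and $v,v'\sim\beta_0$ independently, and set

$$d_A(u)=\|\Psi(u,v)-\Psi(u',v)\|,\qquad d_B(u)=\|\Phi(u,v)-\Phi(u,v')\|.$$

We show that each of these distances is usually larger than the other.

Let $L$ be a Lipschitz constant for $\Phi$ and $\Psi$. Put $N_0=1+4L/c$, and fix an integer $K\ge4N_0$. Define

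$$M(u)=\Gamma(\Phi(u,v),v'),\qquad u_j=M^j(u)\quad(0\le j\le K).$$

*Step 1: $M$ almost preserves $\alpha_0$.* Let $\varepsilon(v)$ be the total variation distance between $\alpha_0$ and the image of $\alpha_1$ under $\Gamma(\cdot,v)$. In the coordinates $(U_0,V_0)$, the measures $\nu^{00}$ and $\nu^{10}$ have the same second marginal $\beta_0$. Hence

$$\mathbb E\,\varepsilon(v)=\mathrm{TV}(\nu^{00},\nu^{10})\le\eta.$$

Since $M\circ\Gamma(\cdot,v)=\Gamma(\cdot,v')$, the map $M$ moves $\alpha_0$ by at most $\varepsilon(v)+\varepsilon(v')$. So the distribution of $(u_j,u',v,v')$ is within $2j\eta$ of that of $(u,u',v,v')$.

*Step 2: the orbit is almost an arithmetic progression.* Let $e_j=u_{j+1}-u_j$. The map $M$ is jointly $C^1$ in $(u,v,v')$ and is the identity when $v=v'$. As $\rho\to0$ with $K$ fixed, the orbit therefore tends to the origin, and $\|e_{j+1}-e_j\|=o(1)\|e_j\|$ uniformly. Thus $\|e_j-e_0\|=o(1)\|e_0\|$ for $j<K$.

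The vector $e_0$ has the form required in (5), with $\bar u=\Phi(u,v)$. For small $\rho$ and $i,j<K$, it follows that

$$\|\Psi(u_i,v)-\Psi(u_j,v)\|\ge c\,|i-j|\,\|e_0\|.\tag{6}$$

Also $\Phi(u_j,v)=\Phi(u_{j+1},v')$, which gives

$$d_B(u_j)\le L\|e_j\|\le2L\|e_0\|.\tag{7}$$

*Step 3: counting.* Call an index $j<K$ *bad* if $d_B(u_j)>0$ and $d_A(u_j)\le d_B(u_j)$. If $i$ and $j$ are bad, then $e_0\ne0$ by (7). The triangle inequality through $\Psi(u',v)$, together with (6) and (7), gives $|i-j|\le4L/c$. So at most $N_0$ indices are bad. Taking expectations and using Step 1,

$$\Pr(d_B>0,\ d_A\le d_B)\le N_0/K+K\eta.$$

By symmetry, the same bound holds with $d_A$ and $d_B$ exchanged. These two events cover $\{d_A>0\}$. The condition on A-sets gives $\Pr(d_A>0)\ge1-2\eta$. Hence

$$1-2\eta\le\tfrac12+2K\eta,$$

which is false for $\eta<1/(4K+4)$. ∎

Let $P_z^{ab}$ be the distribution of the transcript on inputs $(a,U_a(z))$ and $(b,V_b(z))$. Say that several measures *overlap* if some nonzero measure is bounded above by all of them.

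**Lemma 5 (Disclosure).** *Assume (H1) and (H2), and suppose that both parties learn the minimizer almost surely on all inputs. Then, for almost every $z$ near $z_0$, the measures $P_z^{00},P_z^{10},P_z^{01}$ do not overlap.*

*Proof.* Take $\rho$ small enough for Lemmas 3 and 4. Let $a,b$ be uniform bits and let $u,v$ be uniform on the ball of radius $\rho$, all independent. Given each value of $(a,b)$, the variable $z$ has a positive density on a fixed neighborhood $Z$ of $z_0$.

Each party can compute $z$, since Bob's gradient at the minimizer is the negative of Alice's. By Lemma 2, $z$ is a function of $\tau$. Therefore the two martingales

$$w_k^{ab}=\Pr(a,b\mid\tau_k),\qquad W_k^{ab}=\Pr(a,b\mid z,\tau_k)$$

have the same limit $w^{ab}=\Pr(a,b\mid\tau)$.

Suppose the three transcript distributions overlap for a set of $z\in Z$ of positive measure. Then the three corresponding joint distributions of $(z,\tau)$ overlap. So the event

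$$\Omega=\{w^{00}w^{10}w^{01}>0\}$$

has positive probability. A nonnegative martingale stays at zero once it reaches zero, so the three weights are positive at all times on $\Omega$.

By Lemma 2, given $\tau_k$ and $(a,b)$, the pair $(u,v)$ has a product distribution $\alpha_{a,k}\otimes\beta_{b,k}$. Let $\nu_k^{ab}$ be the resulting distribution of $z$, and let $\nu_k$ be the distribution of $z$ given $\tau_k$ alone. We show that these product distributions eventually contradict Lemma 4.

*Step 1: the distributions of $z$ merge.* Bayes' rule gives $w_k^{ab}\,d\nu_k^{ab}=W_k^{ab}\,d\nu_k$. Hence

$$2\,\mathbb E\big[w_k^{ab}\,\mathrm{TV}(\nu_k^{ab},\nu_k)\big]=\mathbb E\,|W_k^{ab}-w_k^{ab}|\longrightarrow0.$$

Along a subsequence, almost surely on $\Omega$,

$$\mathrm{TV}(\nu_k^{00},\nu_k^{10})\to0,\qquad\mathrm{TV}(\nu_k^{00},\nu_k^{01})\to0.\tag{8}$$

*Step 2: the inputs remain diffuse.* This step is needed because a real-valued message can make a conditional distribution singular. Let

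$$E_k=\{W_k^{00}W_k^{10}W_k^{01}>0\}.$$

By the martingale property, $E_{k+1}\subseteq E_k$ almost surely. Given $\tau_k$, let $Q_k$ be the restriction of $\nu_k^{00}$ to $E_k$, written in the coordinates $(u,v)=(U_0,V_0)$. It is absolutely continuous with respect to both $\nu_k^{10}$ and $\nu_k^{01}$.

We claim that, almost surely on $\Omega$ and for every $k$, the first marginal of $Q_k$ vanishes on all A-sets and the second vanishes on all B-sets. For $k=0$ this follows from Lemma 3.

For the induction step, suppose Alice sends message $k+1$; the other case is symmetric. Then $\beta_{0,k+1}=\beta_{0,k}$. Let $O$ be the set of $v$ at which the section of $E_k$ has positive $\alpha_{0,k}$-measure. Let $\beta$ be the restriction of $\beta_{0,k}$ to $O$. This measure has the same null sets as the second marginal of $Q_k$, so it vanishes on B-sets.

On the event $E_k\cap\{a=b=0\}$ we have $v\in O$ almost surely. Since $E_{k+1}\subseteq E_k$, the measure $Q_{k+1}$ is carried by $\{v\in O\}$ for almost every $\tau_{k+1}$. Its second marginal is therefore at most $\beta$, and vanishes on B-sets.

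Moreover, $Q_{k+1}\ll\nu_{k+1}^{10}$. So $Q_{k+1}$ is absolutely continuous with respect to the image of $\alpha_{1,k+1}\otimes\beta$ under $(\bar u,v)\mapsto(\Gamma(\bar u,v),v)$. For any A-set $A$, this image gives $\{u\in A\}$ the mass

$$\int\beta\{v:\Gamma(\bar u,v)\in A\}\,d\alpha_{1,k+1}(\bar u).$$

By Lemma 3, each set in the integrand lies in one B-set. The integral is thus zero, which proves the claim.

*Step 3: conclusion.* Choose a transcript in $\Omega$ for which Steps 1 and 2 hold, and a time $k$ at which both distances in (8) are at most $\eta$. Each $\nu_k^{ab}$ is carried by $\{W_k^{ab}>0\}$. Hence $Q_k$ omits at most $2\eta$ of the mass of $\nu_k^{00}$. By Step 2, $\alpha_{0,k}(A)\le2\eta$ for every A-set $A$. This contradicts Lemma 4. ∎

### C. Recognizing Families of Affine Type

We return to a regular family $h$, with $x_0,\theta_0$ as in (A2). Order the coordinates of $\theta$ so that the first $m$ columns of $\partial_\theta\nabla h(x_0,\theta_0)$ are independent.

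Suppose one agent changes its parameter from $p$ to $\bar p$. A second agent can keep their total gradient at $x$ fixed by changing its parameter from $q$ to $\bar q$, where

$$\nabla h(x,\bar p)+\nabla h(x,\bar q)=\nabla h(x,p)+\nabla h(x,q).\tag{9}$$

We require $\bar q$ to differ from $q$ only in the first $m$ coordinates. The implicit function theorem then defines $\bar q$ analytically for $(x,p,q,\bar p)\in\mathcal X_0\times\Theta_0^3$, where $\mathcal X_0$ and $\Theta_0$ are small balls around $x_0$ and $\theta_0$. The total Hessian changes by

$$D(x,p,q,\bar p)=\nabla^2h(x,\bar p)+\nabla^2h(x,\bar q)-\nabla^2h(x,p)-\nabla^2h(x,q).$$

**Lemma 6.** *If $D$ vanishes identically, then $h$ is of affine type.*

*Proof.* Consider the slice through $\theta_0$ on which only the first $m$ coordinates vary. For $x$ near $x_0$, the gradient $y=\nabla h(x,\theta)$ is a coordinate on this slice. So on the slice we can write $\nabla^2h=R(x,y)$, for $(x,y)$ near $(x_0,0)$. The identity $D=0$ gives

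$$R(x,y_3)+R(x,y_1+y_2-y_3)=R(x,y_1)+R(x,y_2).$$

Differentiating in $y_1$ shows that $\partial_yR$ does not depend on $y$. Hence $R(x,y)=R(x,0)+R_1(x)[y]$, with $R_1(x)$ linear.

Now take $p=q=\theta_0$ and an arbitrary $\bar p$ near $\theta_0$. Then $\bar q$ lies in the slice. By (9) and $D=0$, the function $\psi_{\bar p}=h(\cdot,\bar p)-h(\cdot,\theta_0)$ solves

$$\nabla^2\psi(x)=R_1(x)[\nabla\psi(x)]$$

on a ball around $x_0$. So does every linear combination $\psi$ of these functions.

Along each ray from $x_0$, this is a linear differential equation for $\nabla\psi$. If $\nabla\psi(x_0)=0$, then $\nabla\psi$ vanishes on the ball, and hence on $\mathcal X$ by analyticity.

By (A2), there are linear combinations $T_1,\dots,T_m$ whose gradients at $x_0$ are the standard basis vectors. It follows that

$$\nabla\psi_{\bar p}(x)=\sum_{j=1}^m\partial_j\psi_{\bar p}(x_0)\,\nabla T_j(x)\qquad(x\in\mathcal X)$$

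for $\bar p$ near $\theta_0$. Both sides are analytic in $\bar p$, so the identity holds throughout $\Theta$. This gives (2). ∎

### D. Completing the Proofs

*Proof of the lower bound in Theorem 1(c).* We prove (4).

*Step 1: an alternative profile for each coalition.* By Lemma 6, the maximal rank $r$ of $D$ is positive. Fix a value $\bar p$ at which it is attained. By analyticity, $D(\cdot,\cdot,\cdot,\bar p)$ has rank $r$ on a dense open set. Choose a ball $\Theta_1\subseteq\Theta_0$ around $\theta_0$ such that $x^*(\Theta_1^n)\subseteq\mathcal X_0$.

For each $\mathcal C\in\mathscr A$, pick distinct agents $i_{\mathcal C},j_{\mathcal C}\notin\mathcal C$. For $\boldsymbol\theta\in\Theta_1^n$, apply (9) with

$$x=x^*(\boldsymbol\theta),\qquad p=\theta_{i_{\mathcal C}},\qquad q=\theta_{j_{\mathcal C}}.$$

Let $\boldsymbol\theta^{\mathcal C}$ be the profile in which these two agents hold $\bar p$ and $\bar q$ instead. It is $\mathcal C$-equivalent to $\boldsymbol\theta$. Write $D_{\mathcal C}(\boldsymbol\theta)$ for the corresponding value of $D$, and $H(\boldsymbol\theta)$ for the Hessian of the total cost at $x^*(\boldsymbol\theta)$.

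*Step 2: the rank condition holds almost everywhere.* Let $\mathcal C\cup\mathcal C'=\mathcal V$. The four agents chosen for these two coalitions are then distinct. We claim that

$$\operatorname{rank}\big(D_{\mathcal C}H^{-1}D_{\mathcal C'}\big)=r\tag{10}$$

on an open subset of $\Theta_1^n$ of full measure. The rank never exceeds $r$, and the minors are analytic in $\boldsymbol\theta$. So it suffices to find one profile satisfying (10).

Give $i_{\mathcal C},i_{\mathcal C'}$ a common parameter $p$, and give $j_{\mathcal C},j_{\mathcal C'}$ a common parameter $q$. By (A2), varying the parameter of a fifth agent moves $x^*$ in every direction. The attainable triples $(x^*,p,q)$ therefore contain an open set. At one of them, $D_{\mathcal C}=D_{\mathcal C'}=D$ has rank $r$. Since $D$ is symmetric and $H\succ0$, the matrix

$$DH^{-1}D=(H^{-1/2}D)^T(H^{-1/2}D)$$

also has rank $r$.

*Step 3: applying the disclosure lemma.* Let Alice simulate $\mathcal V\setminus\mathcal C$ and let Bob simulate $\mathcal C$. Fix a profile satisfying (10).

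- Alice's bit selects her part of $\boldsymbol\theta$ or of $\boldsymbol\theta^{\mathcal C}$. Her vector $u$ shifts the first $m$ coordinates of agent $j_{\mathcal C}$.
- Bob's bit selects his part of $\boldsymbol\theta$ or of $\boldsymbol\theta^{\mathcal C'}$. His vector $v$ shifts the first $m$ coordinates of agent $j_{\mathcal C'}$.

Hypothesis (H1) follows from (9) and the choice of coordinates. The matrices $\Delta_f,\Delta_g$ are values of $D$, so (H2) follows from (10). For each nearby $z$, the inputs with bits $00,10,01$ are a shifted profile and its alternatives for $\mathcal C$ and $\mathcal C'$.

Lemma 5 thus applies near every profile satisfying (10), within the slice on which only $u$ and $v$ vary. A countable cover of each slice and Fubini's theorem give the following. For almost every $\boldsymbol\theta\in\Theta_1^n$, the transcript distributions under $\boldsymbol\theta,\boldsymbol\theta^{\mathcal C},\boldsymbol\theta^{\mathcal C'}$ do not overlap. Fix one $\boldsymbol\theta$ with this property for all covering pairs $\mathcal C,\mathcal C'$.

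*Step 4: the uninformed coalitions are compatible.* For each $\mathcal C$, the Lebesgue decomposition gives a set $N_{\mathcal C}$ of views with two properties. It has probability zero under $\boldsymbol\theta^{\mathcal C}$. Outside it, $\mathsf{View}_{\mathcal C}(\boldsymbol\theta)$ is absolutely continuous with respect to $\mathsf{View}_{\mathcal C}(\boldsymbol\theta^{\mathcal C})$. Run the protocol on $\boldsymbol\theta$, and let

$$\mathscr I=\{\mathcal C\in\mathscr A:\text{the view of }\mathcal C\text{ is not in }N_{\mathcal C}\}.$$

Consider a covering pair. Its three transcript distributions do not overlap, so their densities with respect to a common dominating measure are almost nowhere all positive. Hence the transcript almost surely lies in one of two fixed sets, the first null under $\boldsymbol\theta^{\mathcal C}$ and the second null under $\boldsymbol\theta^{\mathcal C'}$.

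Both coalitions see this transcript, because $\mathcal C$ is Bob's side and $\mathcal C'$ contains Alice's side. So, almost surely, $\mathcal C\notin\mathscr I$ in the first case and $\mathcal C'\notin\mathscr I$ in the second.

Therefore $\mathscr I$ is almost surely compatible. By (3), some $\mathcal C$ has $\Pr(\mathcal C\in\mathscr I)\le1/\chi_f$. This is (4), with $\boldsymbol\theta'=\boldsymbol\theta^{\mathcal C}$ and $N=N_{\mathcal C}$. ∎

*Proof of Theorem 1(a).* Let Alice simulate one component of $\mathcal G-\mathcal C$, and let Bob simulate the other honest agents. Fix every parameter at $\theta_0$, except for small independent uniform shifts $u,v$ of the first $m$ coordinates of one agent on each side.

The view of $\mathcal C$ is equivalent to a two-party transcript in which the tapes of $\mathcal C$ and all messages sent to $\mathcal C$ are announced. Both parties can compute $z=(x^*,y)$, where $y$ is Alice's gradient at $x^*$. By Lemma 2, some function of the view equals $z$ almost surely.

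The variable $z$ has a density and determines $(u,v)$. By Fubini's theorem, that function is correct with probability one at two distinct values of $z$ with the same $x^*$. The corresponding profiles are $\mathcal C$-equivalent, and their views are mutually singular. ∎

*Proof of Corollary 1.* If $t<n/2$, then $\mathscr A$ is compatible and $\chi_f=1$.

Otherwise put $s=n-t\le n/2$. The complements of the $t$-element members of a compatible collection are pairwise intersecting $s$-element sets. The Erdős–Ko–Rado theorem [18] states that, for $n\ge2s$, such a family has at most $\binom{n-1}{s-1}=\frac sn\binom ns$ members. Averaging over the $t$-element coalitions gives $1/\chi_f\le s/n$.

Equality is attained by $\mathscr I=\{\mathcal C:\ell\notin\mathcal C\}$ with $\ell$ uniform. Hence $1-1/\chi_f=t/n$. ∎

*Proof of Corollary 2.* Suppose no such $\delta$ exists. For each $k\ge1$, take a protocol that violates the claim for $\delta_k=2^{-k-1}\Lambda$. Run these protocols independently, interleaving their rounds. By the Borel–Cantelli lemma, their outputs converge almost surely to $x^*$. The combined protocol is exact and has leakage at most $\sum_k\delta_k=\Lambda/2$, a contradiction. ∎

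*Proof of Theorem 2.* If all differences are affine, the proof of Theorem 1(b) applies with $T(x)=x$.

Otherwise, the random leader protocol gives $\Lambda\le t/n$. Each cost is sent as an element of $(\mathbb Z/2\mathbb Z)^{\mathbb N}$ that encodes its values at rational points. By Lemma 1, a coalition that misses the leader learns only $x^*$.

For the lower bound, choose $\varphi_0,\varphi_1\in\mathcal F$ whose difference is not affine. The matrix $D(x)=\nabla^2(\varphi_1-\varphi_0)(x)$ attains its maximal rank $r\ge1$ on a nonempty open set. Consider profiles $h_i=\varphi_0+\alpha_i^Tx$ whose minimizer lies in that set. They form a nonempty open set of coefficient vectors.

For each coalition, let one honest agent switch to $\varphi_1$ plus the linear term that preserves its gradient at $x^*$. The affine coefficients of the chosen agents serve as $u$ and $v$ in Lemma 5. Then (H1) holds. So does (H2), because $\Delta_f=\Delta_g=D(x)$. Steps 3 and 4 of the proof of Theorem 1(c), with the value of $\chi_f$ computed above, give $\Lambda\ge t/n$. ∎

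## V. Examples

In these examples, no coalition is a vertex cut.

*Regression.* Let $h(x,\theta)=\lambda\|x\|^2+\ell(\theta^Tx)$, with $\lambda>0$ and a private feature vector $\theta$ in a ball around $0$. Take $\ell(s)=(s-1)^2$ or $\ell(s)=\log(1+e^{-s})$.

At $\theta=0$, the first $\theta$-derivatives of $\nabla h$ span the constant vector fields, so the family is regular. The second derivatives include a nonconstant field. A finite-dimensional span in Definition 1 would contain all these derivatives, so its dimension cannot be $m$. With ten agents and up to six corruptions, the optimal leakage of exact ridge or logistic regression is therefore $3/5$.

*Location estimators.* Let $h(x,\theta)=\ell(x-\theta)$ on the real line, where $\ell$ is analytic, has a minimizer, and satisfies $\ell''>0$. The family is of affine type exactly when $\ell''(x-\theta)$ is a product of a function of $x$ and a function of $\theta$. This means $\ell''(s)=Ce^{\kappa s}$. Up to a constant shift, the resulting estimators are

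$$\frac1n\sum_i\theta_i\qquad\text{and}\qquad-\frac1\kappa\log\Big(\frac1n\sum_ie^{-\kappa\theta_i}\Big).$$

For $n\ge5$ and $n/2\le t\le n-2$, every other estimator in this class has optimal leakage $t/n$.

*A non-threshold adversary.* Take six agents in two groups of three. Suppose that the honest agents may be any pair from one group. The graph defining $\chi_f$ is $K_{3,3}$, so $\Lambda=1/2$ for every regular family that is not of affine type. Every distribution on leaders selects a corrupted leader with probability at least $2/3$ for some coalition. Here Algorithm 1 does strictly better than a random leader.

## VI. Concluding Remarks

We have determined the optimal statistical privacy of exact distributed optimization. Without an honest majority, only costs of affine type can be minimized while revealing nothing beyond the minimizer, and zero-sum masking suffices for them. For every other regular family on a $(t+1)$-connected network, the optimal leakage is $t/n$.

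Theorem 1 does not cover fewer than five agents or minimizers on the boundary of a constraint set. The lower bounds assume a computationally unbounded adversary and no trusted correlated randomness. For approximate protocols, Corollary 2 gives a positive lower bound, but we do not know whether the optimal leakage tends to $t/n$ as the error tends to zero.
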